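# Rounding the Simplex with Few Outcomes: Tight Bounds on Average Stretch

Claude

*Autonomous unpublished manuscript*

**Abstract**

The geometric rounding of Ge, He, Ye and Zhang preserves marginals and stretches distances by a factor of at most 2 in expectation. We determine how much of this guarantee survives on a small sample space. The points to be rounded have common denominator $N$, the number of labels is unrestricted, and stretch is averaged over the weighted pairs of a given instance. With exact marginals and $RN$ equally likely outcomes, the optimal stretch is $\Theta(1+\log N/\log 2R)$. If the outcomes may have unequal probabilities and $R\ge4$, it is $\Theta(\log(2+\log N/\log 2R))$. Both bounds extend to approximate marginals. For fixed $0<\gamma\le1/16$, exact marginals with stretch $2+\gamma$ need $\Theta(N^2)$ outcomes. We also obtain a tight lower bound on the expected cost of strongly history-independent storage allocation, removing a doubly logarithmic loss from a bound of Kuszmaul.

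**Keywords:** randomized rounding; derandomization; correlated sampling; history independence; Fourier analysis.

## 1. Introduction

The LP relaxation of a labeling problem places each object at a point of the simplex $\Delta_k$. The geometric rounding of Ge, He, Ye and Zhang [8] sends all these points to vertices using one random vector. Like the earlier rounding of Kleinberg and Tardos [9], it has two properties. A point $x$ receives label $a$ with probability $x_a$, and two points receive different labels with probability at most twice their total variation distance [8, Theorems 3 and 5]. The factor 2, called the *stretch*, is optimal when the number of labels is unbounded [1, 2].

Ge et al. leave the derandomization of their scheme open. A standard approach is to replace the random vector by a short list of outcomes. Suppose that all coordinates are multiples of $1/N$. Then $N$ outcomes suffice to reproduce the marginals, and a point with $N$ nonzero coordinates needs that many. We ask how many more are needed to keep the stretch small.

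Two lines of earlier work are close to this question. On uniform distributions over sets, geometric rounding is min-wise hashing. Broder et al. [5] show that exactly min-wise independent families are exponentially large. Their bounds require each outcome to be a permutation, whereas we allow arbitrary labelings.

The case of exactly $N$ equally likely outcomes is the memoryless worker-task assignment problem [3, 12]. Berger et al. [3] obtain expected switching cost $O(\log N)$. The best earlier lower bound known to us, for a polynomial number of tasks, is $\Omega(\log N/\log\log N)$, due to Kuszmaul [10]. We close this gap and extend the answer to larger sample spaces.

**Equally Likely Outcomes.** With $RN$ equally likely outcomes and exact marginals, the optimal average stretch is $\Theta(1+\log N/\log 2R)$. A sufficiently large constant stretch $C$ therefore takes $N^{1+\Theta(1/C)}$ outcomes.

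**Unequal Probabilities.** Unequal probabilities reduce the stretch exponentially. With $4N$ outcomes the optimum falls from $\Theta(\log N)$ to $\Theta(\log\log N)$. A sufficiently large constant stretch $C$ takes $N^{1+2^{-\Theta(C)}}$ outcomes.

**The Factor 2.** Any scheme on at least $2N$ labels that keeps both guarantees of geometric rounding needs $\Omega(N^2)$ outcomes. It must therefore use $2\log_2N-O(1)$ random bits, about twice as many as the marginals alone require. For fixed $\gamma>0$, average stretch $2+\gamma$ is attainable with $O(N^2)$ outcomes.

Table 1: Optimal average stretch with exact marginals, denominator $N$ and any number of labels.

| Outcomes | Earlier bounds | This paper |
|---|---|---|
| $N$, equally likely | $\Omega(\frac{\log N}{\log\log N})$ [10], $O(\log N)$ [3] | $\Theta(\log N)$ |
| $RN$, equally likely | $O(\log N)$ [3] | $\Theta(1+\frac{\log N}{\log 2R})$ |
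| $RN$, any probabilities, $R\ge4$ | $O(\log N)$ [3] | $\Theta(\log(2+\frac{\log N}{\log 2R}))$ |
| $o(N^2)$, any probabilities | at least $2-o(1)$ [1, 2] | more than $2+\frac1{16}$ for large $N$ |
| $O_\gamma(N^2)$, equally likely | | at most $2+\gamma$ for large $N$ |

The lower bounds hold even if the sample space is tailored to the instance. The upper bounds give a sample space for each weighted instance. They do not give one sample space that is good for every pair at once.

Section 2 defines the model and states the main theorems. Section 3 proves the lower bounds, and Section 4 gives the matching constructions. Section 5 treats history-independent allocation, and Section 6 lists open questions.

## 2. Rounding Tables

Let $\Delta_{k,N}$ be the set of points of $\Delta_k$ whose coordinates are multiples of $1/N$. Write $\mathrm{TV}(x,y)=\frac12\|x-y\|_1$.

A *table* with $M$ rows consists of maps $f_1,\dots,f_M:\Delta_{k,N}\to[k]$ and positive probabilities $p_1,\dots,p_M$ with sum 1. It rounds every $x$ to $f_\omega(x)$, where the row $\omega$ is drawn from $p$. The table is *uniform* if all $p_\omega$ are equal. It has *bias* at most $\varepsilon$ if, for every $x$, the law of $f_\omega(x)$ is within total variation distance $\varepsilon$ of $x$. A table of bias 0 is *exact*.

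An *instance* consists of $k$ and nonnegative weights $w_{xy}$, not all zero, on pairs of distinct points of $\Delta_{k,N}$. The stretch of a table on the instance is
$$\frac{\sum w_{xy}\Pr(f_\omega(x)\ne f_\omega(y))}{\sum w_{xy}\,\mathrm{TV}(x,y)}.$$
In uniform metric labeling, this is the ratio of the expected separation cost to the fractional separation cost.

Let $U(N,R,\varepsilon)$ be the supremum, over instances, of the best stretch of a uniform table with $RN$ rows and bias at most $\varepsilon$. Define $W(N,R,\varepsilon)$ in the same way for arbitrary tables with at most $RN$ rows. Put
$$H=\min\{N,1/\varepsilon\},\qquad \Lambda=\frac{\log H}{\log 2R},$$
with $H=N$ when $\varepsilon=0$.

**Theorem 1.** *Let $N\ge2$ and $R\ge1$ be integers, and let $0\le\varepsilon\le1/4$. With absolute implied constants,*

1. *$U(N,R,\varepsilon)=\Theta(1+\Lambda)$;*
2. *$W(N,R,\varepsilon)=\Theta(\log(2+\Lambda))$ if $R\ge4$.*

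All our lower bounds use the *Johnson instance*. It has $2N$ labels, and its points are the uniform distributions on $N$-subsets of $[2N]$. We identify these points with the subsets. Two subsets form an edge of weight 1 if they differ by one swap, and all other weights are zero. Thus stretch $C$ means that a random row separates a random edge with probability $C/N$.

**Theorem 2.**

1. *An exact table with stretch at most $2+\frac1{16}$ on the Johnson instance has at least $N^2/256-O(N)$ rows.*
2. *For every $\gamma>0$ there is $c_\gamma$ such that $U(N,R,0)\le2+\gamma$ whenever $N\ge c_\gamma$ and $R\ge c_\gamma N$.*

We will use a *random geodesic* $S_0,\dots,S_N$. Choose $S_0$ uniformly. Order its elements randomly as $y_1,\dots,y_N$, and those of its complement as $x_1,\dots,x_N$. Set $S_t=S_{t-1}-y_t+x_t$. By symmetry, all segments of a given length have the same law, and each step is a uniform edge.

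Since $S_0$ and $S_N$ are disjoint, a table of bias at most $\varepsilon$ separates them with probability at least $1-2\varepsilon$. Its stretch on the Johnson instance therefore satisfies
$$C\ge1-2\varepsilon.\tag{1}$$

## 3. The Lower Bounds

In this section we fix a table with $M\le RN$ rows, bias at most $\varepsilon$, and stretch $C$ on the Johnson instance. Here $R\ge1$ may be any real number.

We first move the table to the Boolean cube. We then show that its entries are far from linear on random subcubes of many different dimensions, and that each dimension forces a separate contribution to $C$. Bounding Fourier tails by random restrictions is a standard technique; see [4, 11].

For $z\in\{0,1\}^{2N}$, list the labels with $z_a=1$ in increasing order, followed by those with $z_a=0$ in increasing order. Let $S(z)$ be the set of the first $N$ labels in the list. Flipping one bit changes $S(z)$ by at most one swap, and a random renaming of the labels turns any swap into a uniform edge. Hence, after a suitable fixed renaming, $f_\omega(S(z))$ changes with probability at most $C/N$ when a random bit of a uniform $z$ is flipped.

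Define
$$g_{\omega a}(z)=\mathbf 1[f_\omega(S(z))=a],\qquad \mu_a(z)=\sum_\omega p_\omega g_{\omega a}(z).$$
The set $S(z)$ differs from the support of $z$ in $\big||z|-N\big|$ labels, and $|z|$ has mean $N$ and variance $N/2$. So
$$\bar\eta:=E\sum_a\Big|\mu_a(z)-\frac{z_a}N\Big|\le2\varepsilon+\frac1{\sqrt{2N}}\le\frac3{\sqrt H}.\tag{2}$$

Fourier coefficients $\hat g(I)$ refer to the characters $\prod_{j\in I}(2z_j-1)$. Put $\nu(I)=\sum_{\omega,a}p_\omega\hat g_{\omega a}(I)^2$. We have $E(g(z)-g(z\oplus e_j))^2=4\sum_{I\ni j}\hat g(I)^2$, and a change of label alters exactly two indicators. Summing over the $2N$ coordinates gives
$$\sum_I|I|\,\nu(I)\le C.\tag{3}$$

### 3.1 Analysis of One Subcube

For $K\ge16$ and a function $g$ on a cube $\{0,1\}^J$, define
$$\Psi_K(g)=\sum_{|I|\ge2}\min\{|I|,K\}\,\hat g(I)^2.$$
Let $z$ be uniform in the cube. Obtain $z'$ by flipping each bit of $z$ independently with probability $1/(2K)$.

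The next lemma is a variant of the Friedgut–Kalai–Naor theorem [7]. We include a direct proof.

**Lemma 3.** *For every $g:\{0,1\}^J\to\{0,1\}$ there are integers $\sigma_j$, $j\in J$, such that $h(z)=g(z)-\sum_j\sigma_jz_j$ satisfies*
$$\sum_j|\sigma_j|\le16\,Eg,\qquad E|h(z)-h(z')|\le\frac7K\Psi_K(g).$$

*Proof.* Let $\phi(z)=b_0+\sum_jb_jz_j$ be the projection of $g$ onto degree at most 1, and let $v=E(g-\phi)^2$. Then $v\le\Psi_K(g)/2$ and
$$\sum_{j\in J}b_j^2\le4\,\mathrm{Var}\,g\le\min\{1,4Eg\}.$$
Let $\sigma_j$ be an integer nearest to $b_j$. Since $|\sigma_j|\le4b_j^2$, the first inequality follows.

Put $u=\sum_j(b_j-\sigma_j)^2$, so that $u\le1$. Because $g$ takes integer values,
$$1-2\pi^2v\le E\cos\big(2\pi(g-\phi)\big)\le\big|Ee^{2\pi\mathrm i\phi}\big|=\prod_j\cos\big(\pi(b_j-\sigma_j)\big)\le e^{-\pi^2u/2}.$$
By convexity, $e^{-\pi^2u/2}\le1-0.99u$ on $[0,1]$. Thus $u\le20v\le10\Psi_K(g)$.

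The function $h$ also takes integer values, so
$$E|h(z)-h(z')|\le E(h(z)-h(z'))^2=2\sum_I\hat h(I)^2\Big(1-\big(1-\tfrac1K\big)^{|I|}\Big)\le\frac2K\Big(\frac u4+\Psi_K(g)\Big).$$
This is at most $7\Psi_K(g)/K$. □

Now fix $J\subseteq[2N]$ and the bits outside $J$. For the rest of this subsection, expectations and Fourier coefficients refer to the resulting subcube. Set
$$\Psi=\sum_{\omega,a}p_\omega\Psi_K(g_{\omega a}),\qquad \eta_a=E\Big|\mu_a-\frac{z_a}N\Big|,\qquad\eta=\sum_a\eta_a.$$
Call a label $a$ *crowded* if $\sum_\omega Eg_{\omega a}>K/16$. Let $\lambda$ be the sum of $E\mu_a$ over the crowded labels.

**Lemma 4.** $\;|J|/N\le56\Psi+8K\eta+18\lambda$.

*Proof.* Apply Lemma 3 to each $g_{\omega a}$, obtaining $\sigma_{\omega aj}$ and $h_{\omega a}$. For $j\in J$, define the *defects* of a row $\omega$ and a label $a$ by
$$\delta_{\omega j}=p_\omega\sum_a\sigma_{\omega aj},\qquad \delta_{aj}=\sum_\omega p_\omega\sigma_{\omega aj}-\frac{\mathbf 1[a=j]}N.$$
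Then $\sum_\omega\delta_{\omega j}-\sum_a\delta_{aj}=1/N$. Letting $v$ range over all rows and labels, we get
$$\frac{|J|}N\le\sum_v\sum_{j\in J}|\delta_{vj}|.\tag{4}$$

If $a\in J$, then $1/N=2E[z_a/N]\le2E\mu_a+2\eta_a$. Together with Lemma 3, this shows that any label $a$ contributes at most $18E\mu_a+2\eta_a$ to (4). We use this bound for the crowded labels.

Let $v$ be a row or an uncrowded label. By Lemma 3, a row has at most 16 nonzero defects and an uncrowded label has at most $K+1$. Among the corresponding coordinates, a given one is the only one flipped with probability at least $1/(4K)$. These events are disjoint, so
$$\sum_j|\delta_{vj}|\le4K\,E\Big|\sum_j\delta_{vj}(z_j-z'_j)\Big|.\tag{5}$$

Since $\sum_ag_{\omega a}=1$, the definitions give
$$\sum_j\delta_{\omega j}z_j=p_\omega-\sum_ap_\omega h_{\omega a}(z),$$
$$\sum_j\delta_{aj}z_j=\Big(\mu_a(z)-\frac{z_a}N\Big)-\sum_\omega p_\omega h_{\omega a}(z)+\text{constant}.$$
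Substitute these identities into (5). Each $h_{\omega a}$ occurs at most twice. By Lemma 3, the rows and uncrowded labels together contribute at most
$$4K\Big(\frac{14\Psi}K+2\sum_{a\text{ uncrowded}}\eta_a\Big)$$
to (4). Adding the crowded labels proves the lemma. □

The two kinds of tables differ only in the bound on $\lambda$. There are at most $16M/K$ crowded labels, and $E\mu_a\le1/N+\eta_a$. So every table satisfies
$$\lambda\le16R/K+\eta.\tag{6}$$
If the table is uniform and $K\ge32R$, a crowded label has $E\mu_a>2/N$, and hence $\eta_a\ge E\mu_a/2$. In that case
$$\lambda\le2\eta.\tag{7}$$

### 3.2 Summing over Scales

**Theorem 5.** *Let $L$ be a positive integer. Then $C\ge L/224$ under either of the following conditions:*

1. *the table is uniform and $(32R)^L\le\sqrt H/60$;*
2. *$(576R)^{2^L}\le\sqrt H/60$.*

*Proof.* For $0\le\ell\le L$, set $\rho_\ell=(32R)^{-\ell}$ in the first case and $\rho_\ell=(576R)^{1-2^\ell}$ in the second. Put $K_\ell=\rho_\ell/\rho_{\ell+1}$, which equals $32R$ or $576R/\rho_\ell$, respectively. By (2), $\rho_L\ge20\bar\eta$.

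Fix $\ell<L$. Put each coordinate in $J$ independently with probability $\rho_\ell$, and fix the other bits uniformly. Apply Lemma 4 with $K=K_\ell$ and average over the subcube. We have $E|J|/N=2\rho_\ell$ and $E\eta=\bar\eta$. By (7) in the first case and (6) in the second,
$$E[8K_\ell\eta+18\lambda]\le10K_\ell\bar\eta+\frac{\rho_\ell}2\le\rho_\ell.$$
Consequently $\rho_\ell\le56\,E\Psi$.

For fixed $J$, the mean square of the restricted Fourier coefficient of a function $g$ at $I'\subseteq J$ is $\sum_{I:I\cap J=I'}\hat g(I)^2$. The variable $B=|I\cap J|$ is binomial with parameters $|I|$ and $\rho_\ell$, and
$$\mathbf 1[B\ge2]\min\{B,K_\ell\}\le\min\{B(B-1),B,K_\ell\}.$$
It follows that
$$\frac1{56}\le\frac{E\Psi}{\rho_\ell}\le\sum_{I\ne\emptyset}|I|\,\nu(I)\min\Big\{\rho_\ell|I|,\ 1,\ \frac1{\rho_{\ell+1}|I|}\Big\}.\tag{8}$$

Fix $I$ and sum the minimum over $\ell$. The indices with $\rho_\ell|I|\le1$ contribute at most $32/31$, by a geometric series. So do the indices with $\rho_{\ell+1}|I|\ge1$. At most one index remains, and the total is less than 4. Summing (8) and using (3) gives $L/56\le4C$. □

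The first condition holds when $5L+6\le\Lambda/2$, and the second holds when $10\cdot2^L+6\le\Lambda/2$. Together with (1), this proves both lower bounds in Theorem 1.

### 3.3 Stretch Close to 2

We now assume that the table is exact, that $C\le2+\frac1{16}$, and that $N\ge64$. Exactness implies $f_\omega(S)\in S$. Put $d=\lfloor N/64\rfloor$ and $\beta=d/N$. Write $f=f_\omega$ for a random row, independent of the random geodesic.

The first lemma says that a label which has just changed tends to persist. Its collision estimate is in the spirit of [2].

**Lemma 6.** $\Pr\big(f(S_0)\ne f(S_1)\text{ and }f(S_1)\ne f(S_d)\big)\le\frac3{8N}$.

*Proof.* Let $Z$ count the label changes along $S_0,\dots,S_{2d}$. Then $EZ=2\beta C$.

Choose a uniform set $V$ of $N+2d$ labels, and two independent uniform $N$-subsets $S,S'$ of $V$. For fixed $\omega$ and $V$, no value of $f(S)$ has probability more than $u=1/(1+2\beta)$. Since $u\ge1/2$,
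$$\Pr(f(S)\ne f(S'))\ge2u(1-u)\ge4\beta(1-4\beta).$$
Given $|S\setminus S'|=m$, the pair $(S,S')$ has the law of $(S_0,S_m)$, and $m\le2d$. Hence $\Pr(Z\ge1)\ge4\beta(1-4\beta)$, and
$$E(Z-1)_+\le\frac\beta8+16\beta^2\le\frac{3\beta}8.$$

The variable $(Z-1)_+$ counts the changes that are followed by another change. Shifting the event in the lemma by $0,\dots,d-1$ steps gives $d$ equally likely events, each of which identifies a different such change. Dividing by $d$ proves the claim. □

Write $x=x_1$ and $y=y_1$. The next lemma shows that the rows released by $y$ tend to go to a small set that does not depend on $y$. It refines the usual lower-bound example of $N+1$ sets, each omitting one label [1, 2].

**Lemma 7.** *There is a set $B$ of labels, depending only on $S_0$ and $x$, such that $E|B|\le1+M/N$ and*
$$\Pr\big(f(S_0)=y,\ f(S_1)\notin B\big)\le\frac3{8N}+O(N^{-2}).$$

*Proof.* Let $T=S_0+x$. Given $T$, the pair $(x,y)$ is a uniform pair of distinct elements. Let $a=a(\omega,T)$ be a most frequent value among $f(T-v)$, $v\in T$. Let $e$ count the $v$ with $f(T-v)\ne a$. The choice $v=a$ is always counted.

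The number of pairs $\{v,v'\}$ with $f(T-v)\ne f(T-v')$ is at least $N+(e-1)N/3$. Indeed, for $e\le(N+1)/2$ it is at least $e(N+1-e)=N+(e-1)(N-e)$. For larger $e$ it is at least $(N+1)e/2$, which suffices because $e\ge4$. The mean of this number is $C(N+1)/2$. Therefore
$$E(e-1)\le\tfrac3{32}+O(1/N).$$

For fixed $T$, define
$$\xi_v=\Pr_\omega\big(a\ne v,\ f(T-v)\ne a\big),\qquad m_v(b)=\Pr_\omega\big(a=v,\ f(T-v)=b\big).$$
Then $\sum_v\xi_v=E_\omega(e-1)$, so $E\xi_x=E\xi_y\le\frac3{32N}+O(N^{-2})$. Exactness at $T-v$ gives
$$\sum_{b\in T-v}\Big|\frac1N-\Pr_\omega(a=b)-m_v(b)\Big|\le2\xi_v.\tag{9}$$

Let $B=\{x\}\cup\{b:m_x(b)>0\}$. On average $M/(N+1)$ rows have $a=x$, which bounds $E|B|$. Applying (9) to $x$ and to $y$ yields
$$\Pr_\omega\big(a=y,\ f(S_1)\notin B\big)\le\sum_{b\in T-x-y}|m_y(b)-m_x(b)|\le2\xi_x+2\xi_y.$$

Finally, $y$ is uniform in $S_0$ given $(\omega,T,x)$. Thus
$$\Pr\big(f(S_0)=y,\ a\ne y\big)=\frac{Ee}{N(N+1)}=O(N^{-2}).$$
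Averaging the previous bound and adding this one completes the proof. □

*Proof of Theorem 2(1).* The event $f(S_0)=y_1$ has probability $1/N$ and forces a change at the first step. By Lemmas 6 and 7,
$$\Pr\big(f(S_0)=y_1,\ f(S_d)\in B\big)\ge\frac1{4N}-O(N^{-2}).$$
Neither $B$ nor $S_d$ depends on the order of $y_1,\dots,y_d$. The same bound therefore holds for each $y_t$ with $t\le d$, and these $d$ events are disjoint. By exactness at $S_d$,
$$\frac d{4N}-O(1/N)\le\Pr(f(S_d)\in B)\le\frac{1+M/N}N.$$
Hence $M\ge N^2/256-O(N)$. □

## 4. The Layered Rounding Algorithm

In this section we construct the matching tables. Represent $x\in\Delta_{k,N}$ by its set of $N$ *tokens*, $\{(a,j):1\le j\le Nx_a\}$. We assign each row to a token, and the row outputs that token's label.

Two points $x,y$ are joined by a path of $N\cdot\mathrm{TV}(x,y)$ steps, each swapping one token. It is therefore enough to build a random table that always has the required bias and that separates each fixed neighboring pair with probability at most $C/N$. For any instance, some realization then has stretch at most $C$.

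Fix two neighboring token sets $S$ and $S'$. Primes refer to the run on $S'$, which shares all random choices with the run on $S$. The *cost* of a step is the size of the symmetric difference between the sets of assignment pairs made in the two runs. We write $\|X\|=(EX^2)^{1/2}$.

### 4.1 Two Assignment Procedures

Every call below uses fresh randomness.

**Procedure Choose$(Q,F)$.** The input is a set $Q$ of requests and a set $F$ of $|Q|+s$ items, where $s\ge1$. Every possible request has an independent uniform ranking of all possible items. In a fixed order, each request in $Q$ takes its best remaining item of $F$.

This procedure does not enlarge differences between inputs. Composing partial assignments with this property is an idea of Berger et al. [3].

**Lemma 8.** *Let $D=|Q\triangle Q'|+|F\triangle F'|$. The two sets of untaken items differ in at most $D$ elements, and the expected cost is at most $D\big(1+2\ln(1+|Q|/s)\big)$. The untaken items form a uniform $s$-subset of $F$.*

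*Proof.* Process $Q\cup Q'$ in order, and let $G,G'$ be the current sets of remaining items. A request present in only one run increases $|G\triangle G'|$ by at most one.

A common request makes different choices exactly when its best item in $G\cup G'$ lies in $G\triangle G'$. Removing that item lowers the difference by one, and the other choice raises it by at most one. Thus $|G\triangle G'|\le D$ throughout.

A common request consequently makes different choices with probability at most $D/|G|$, and then costs 2. The values of $|G|$ at these requests are distinct integers in $(s,s+|Q|]$. Each other request costs 1, which gives the cost bound. The last statement follows by symmetry. □

**Procedure Serve$(A,r,T)$.** The input is a set $A$ of tokens, integer demands $r_a\ge0$, and a set $T$ of $\sum_ar_a+s$ rows, where $s\ge1$.

1. Each row of $T$ proposes to its best token of $A$ under an independent uniform ranking of all possible tokens. Let $P_a$ be the set of rows proposing to $a$.
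2. Token $a$ keeps the $\min\{r_a,|P_a|\}$ lowest-numbered rows of $P_a$ and rejects the set $F_a$ of the others. It issues the requests $Q_a=\{(a,j):1\le j\le r_a-|P_a|\}$.
3. Run Choose on $Q=\bigcup_aQ_a$ and $F=\bigcup_aF_a$. Give each token the rows taken by its requests.

Step 1 is geometric rounding of the uniform distribution on $A$. The other steps correct its sampling error. Every demand is met, and $s$ rows are left over.

For $a\notin A$, set $P_a=\emptyset$ and $r_a=0$. Let $Y$ count the rows of $T\cap T'$ whose proposals differ, and put
$$\Gamma=|T\triangle T'|+\sum_a|r_a-r'_a|+2Y.$$

**Lemma 9.** *For any two fixed inputs to Serve, the following statements hold.*

1. *The leftover sets differ in at most $\Gamma$ rows. Given the proposals, the expected cost is at most $\Gamma(3+2|Q|/s)$.*
2. *If $|T|\le3K|A|$ with $K\ge1$, then $\|Y\|\le4K|A\triangle A'|$.*
3. *If $|T|\ge m|A|$ for a positive integer $m$, then $\|(m-|P_a|)_+\|\le\sqrt m$ for each $a\in A$.*

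*Proof.* (1). Changing $P_a$ by one row, or $r_a$ by one unit, alters at most two kept rows and one element of $F_a\cup Q_a$. A total of $\Gamma$ such changes leads from one run to the other. So Step 2 costs at most $2\Gamma$, and Lemma 8 applies with $D\le\Gamma$.

(2). The variable $Y$ is binomial with mean at most $3K|A\triangle A'|$, and $EY^2\le(EY)^2+EY$.

(3). The variable $|P_a|$ dominates a binomial variable with mean $m$ and variance at most $m$. □

### 4.2 Equally Likely Outcomes

All three constructions use sizes $N=n_0>n_1>\dots>n_L\ge1$ with $n_{\ell+1}\le\frac23n_\ell$. The index $L$ is the first one with $n_L\le1+\varepsilon N$.

Order all possible tokens uniformly at random, and let $S^\ell$ be the first $n_\ell$ tokens of $S$. The *layers* are $A_\ell=S^\ell\setminus S^{\ell+1}$ for $\ell<L$, and $A_L=S^L$. Their sizes are fixed, and $|A_\ell|\ge n_\ell/3$.

The two versions of $S^\ell$ differ by at most one swap. They differ only if one of them contains a token of $S\triangle S'$, which has probability at most $2n_\ell/N$. Thus $\alpha_\ell=|A_\ell\triangle A'_\ell|$ satisfies
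$$E\alpha_\ell\le8n_\ell/N,\qquad\|\alpha_\ell\|\le6\sqrt{n_\ell/N}.\tag{10}$$

**Algorithm: Layered Rounding.** Let $q=\lceil2\sqrt R\rceil$ and $n_{\ell+1}=\lceil n_\ell/q\rceil$.

1. Let $T_0$ be the set of all $RN$ rows.
2. For $\ell=0,\dots,L-1$, run Serve on $A_\ell$ and $T_\ell$ with all demands equal to $R$. Let $T_{\ell+1}$ be the leftover rows.
3. Assign all of $T_L$ to the first token of $S$.

*Proof of the upper bound in Theorem 1(1).* We have $|T_\ell|=Rn_\ell$, so the bias is at most $(n_L-1)/N\le\varepsilon$. Also $L\le\lceil\log_qH\rceil=O(1+\Lambda)$.

Put $\tau_\ell=|T_\ell\triangle T'_\ell|$, and condition on both inputs to layer $\ell<L$. Parts 2 and 3 of Lemma 9 give
$$\|\Gamma\|\le\tau_\ell+9R\alpha_\ell,\qquad\frac{\|\,|Q|\,\|}s\le\frac{n_\ell\sqrt R}{Rn_{\ell+1}}\le\frac q{\sqrt R}\le3.$$
By part 1 and the Cauchy–Schwarz inequality, the conditional expected cost is at most $9(\tau_\ell+9R\alpha_\ell)$. Part 1 also gives $E\tau_{\ell+1}\le E\tau_\ell+9R\,E\alpha_\ell$.

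The first token changes with probability at most $2/N$, so Step 3 has expected cost at most $E\tau_L+4Rn_L/N$. Using (10) and $\sum_{\ell\ge j}n_\ell\le3n_j$, we find that the total expected cost from layer $j$ onward is
$$O\big((L+1)(E\tau_j+Rn_j/N)\big).\tag{11}$$
Take $j=0$, where $\tau_0=0$, and divide by the number $RN$ of rows. The separation probability is $O(L+1)/N$. □

### 4.3 Recovering the Factor 2

When $R$ is much larger than $N$, the proposals that a token gains nearly cancel those that it loses. The corrections then become negligible.

*Proof of Theorem 2(2).* Let $0<\theta\le1/4$, $N\ge1/\theta$ and $R\ge N/\theta^2$. Run Layered Rounding with $\varepsilon=0$, except that $n_1=\lceil\theta N\rceil$. Since $q^2\ge N$, we have $L\le3$.

Put $M=RN$ and $m=|A_0|\ge(1-2\theta)N$. If $A_0=A'_0$, layer 0 is identical in the two runs. Otherwise $A'_0=A_0-u+u'$ for two tokens $u,u'$. Condition on these sets. In layer 0,
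$$EY=\frac{2M}{m+1}\le2R(1+4\theta),\qquad E(|Q|+|F|)\le Rn_1+2N\sqrt R\le4\theta RN.$$

We claim that $D=|Q\triangle Q'|+|F\triangle F'|$ has mean $O(\theta R)$. By symmetry, each of $u$ and $u'$ contributes at most $E(|Q|+|F|)/m\le8\theta R$.

For a common token $a$, the rows of $P_a\cap P'_a$ rejected in either run form a final segment of that set. Hence
$$|Q_a\triangle Q'_a|+|F_a\triangle F'_a|\le\big||P_a|-|P'_a|\big|+2|F_a\setminus P'_a|+2|F'_a\setminus P_a|.$$
The difference $|P_a|-|P'_a|$ is a sum of $M$ independent variables of mean zero and variance $2/(m(m+1))$. The first terms therefore have total mean at most $\sqrt{2M}\le\sqrt2\,\theta R$.

A row ranks $u'$ above all of $A_0$ with probability $1/(m+1)$, independently of its ranking within $A_0$. So the sum of $E|F_a\setminus P'_a|$ over common tokens is at most $E|F|/(m+1)\le8\theta R$. The last terms are symmetric, and the claim follows.

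By Lemma 8, $E\tau_1=O(\theta R)$. Since $1+|Q|/s\le1/\theta$, the call to Choose in layer 0 has expected cost $O(\theta R\log(1/\theta))$. By (11) with $j=1$, the later layers have expected cost $O(\theta R)$.

A row that receives different tokens is counted by $Y$, by $D$, or by one of these costs. The stretch is therefore at most $2+O(\theta\log(1/\theta))$. Choose $\theta$ small in terms of $\gamma$. □

### 4.4 Unequal Probabilities

Later layers have few tokens, so each of their tokens can afford many light rows. This lets the layer sizes fall doubly exponentially.

Let $R\ge4$, and define
$$\kappa_{-1}=\kappa_0=\lfloor\log_2(R/2)\rfloor,\qquad\kappa_{\ell+1}=\kappa_\ell+\lceil\kappa_{\ell-1}/2\rceil,\qquad K_\ell=2^{\kappa_\ell}.$$
Put $q_\ell=4K_{\ell+1}/K_\ell$ and $n_{\ell+1}=\lceil n_\ell/q_\ell\rceil$. Then $4\sqrt{K_{\ell-1}}\le q_\ell\le6\sqrt{K_{\ell-1}}$.

For each $\ell<L$, create a fixed set $T_\ell$ of rows, each of probability $1/(NK_\ell)$, with
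$$|T_0|=K_0\big(|A_0|+\tfrac12|A_1|\big),\qquad|T_\ell|=\tfrac12K_\ell\big(|A_\ell|+|A_{\ell+1}|\big)\quad(\ell\ge1).$$
Add one last row of probability $n_L/(2N)$. The probabilities sum to 1.

**Algorithm: Weighted Layered Rounding.** Give every token of $A_0$ demand $K_0$. For $\ell=0,\dots,L-1$:

1. Run Serve on $A_\ell$ and $T_\ell$. It leaves $s_\ell=K_\ell|A_{\ell+1}|/2$ rows.
2. Run Choose with these rows as requests and $A_{\ell+1}\times[K_\ell]$ as items. A row that takes $(a,j)$ is assigned to $a$.
3. Set the demand of each $a\in A_{\ell+1}$ to $K_{\ell+1}/K_\ell$ times its number of untaken items.

Finally, assign the last row to the first token of $S$.

*Proof of the upper bound in Theorem 1(2).* Every token outside $A_L$ receives probability exactly $1/N$, and the first token receives at least $1/N$. The bias is therefore at most $(n_L-1)/N\le\varepsilon$.

We have $|T_\ell|\le K_\ell n_\ell$. For $\ell+1<L$ we have $n_{\ell+1}\ge2$, so $n_{\ell+1}\le2n_\ell/q_\ell$ and $K_{\ell+1}n_{\ell+1}\le K_\ell n_\ell/2$. Thus $\sum_\ell|T_\ell|<2K_0N\le RN$, and the table has at most $RN$ rows.

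If $q_\ell\ge H$, then $L\le\ell+1$. Since $\kappa_{\ell+2}\ge\frac32\kappa_\ell$ and $\kappa_0=\Theta(\log2R)$, we get $L=O(\log(2+\Lambda))$.

It remains to bound the cost of a layer. Let $u_\ell=\sum_a|r_a-r'_a|/K_\ell$ for the demands in layer $\ell$, so that $u_0=\alpha_0$. Let $\Gamma_\ell$ and $D_\ell$ be the values of $\Gamma$ in Step 1 and $D$ in Step 2. Lemmas 8 and 9 give, with unconditional norms,
$$\|\Gamma_\ell\|\le K_\ell\big(\|u_\ell\|+8\|\alpha_\ell\|\big),\qquad D_\ell\le\Gamma_\ell+K_\ell\alpha_{\ell+1},\qquad u_{\ell+1}\le D_\ell/K_\ell.$$
By (10), $\sum_\ell\|\alpha_\ell\|=O(1)$. Hence $\|\Gamma_\ell\|$ and $\|D_\ell\|$ are $O(K_\ell)$, uniformly in $\ell$.

For $\ell\ge1$, the number of untaken items of a token $a\in A_\ell$ is hypergeometric, with mean $K_{\ell-1}/2$ and variance at most $K_{\ell-1}/4$. By Lemma 9(3), conditionally on the layers,
$$\|\,|Q_a|\,\|\le\Big\|r_a-\frac{K_\ell}2\Big\|+\Big\|\Big(\frac{K_\ell}2-|P_a|\Big)_+\Big\|\le\frac{2K_\ell}{\sqrt{K_{\ell-1}}}.$$
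The final bound also holds for $\ell=0$, directly from Lemma 9(3). Since $s_\ell\ge K_\ell n_\ell/(6q_\ell)$, we obtain $\|\,|Q|\,\|/s_\ell\le72$.

By Lemmas 8 and 9 and Cauchy–Schwarz, layer $\ell$ has expected cost $O(K_\ell)$. Its rows have probability $1/(NK_\ell)$, so it adds $O(1/N)$ to the separation probability. The last row adds at most $1/N$. The stretch is $O(L+1)$. □

## 5. History-Independent Allocation

A memoryless worker-task assignment maps each multiset of $N$ tasks to an assignment of $N$ workers to those tasks. Its switching cost is the number of workers reassigned when one task is replaced.

A strongly history-independent allocator stores a set of keys in distinct cells of an array. The placement depends only on the current set and on random bits fixed in advance. The cost of an update is the number of keys inserted, deleted or moved.

**Corollary 10.**

1. *With at least $2N$ possible tasks, every randomized memoryless assignment has expected switching cost $\Omega(\log N)$ on some replacement.*
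2. *Let $1/M\le\varepsilon\le1/8$. Suppose a strongly history-independent allocator stores up to $(1-\varepsilon)M$ keys in $M$ cells, from a universe of at least $2M$ keys. Then some update has expected cost $\Omega(\log(1/\varepsilon))$.*

*Proof.* Fix the random bits. Our bounds hold on average over the edges of the Johnson instance, so they survive averaging over the bits.

(1). The workers are the rows of an exact uniform table with $R=1$. Apply Theorem 5 and (1).

(2). Put $N=\lfloor(1-\varepsilon)M\rfloor$ and use $2N$ keys. Let each cell output its key, or key 1 if it is empty. This is a uniform table with at most $2N$ rows and bias at most $2\varepsilon$. Also $N\ge1/(2\varepsilon)$. By Theorem 5 and (1), a random swap changes $\Omega(\log(1/\varepsilon))$ cells in expectation. A swap is one deletion followed by one insertion, and each unit of cost changes at most two cells. □

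Both bounds match the expected-cost upper bounds of Berger et al. [3], as stated in [10].

## 6. Remarks and Open Questions

We have determined, up to constant factors, the average stretch attainable on a small sample space. The lower bounds concern distributions that preserve marginals exactly or approximately. They do not limit a deterministic algorithm that only has to output one labeling of low cost.

Three questions remain. First, our lower bounds apply to a single table that must serve every pair, but our constructions do not provide such a table. Can it have constant stretch with $N^{2-c}$ rows, for some $c>0$, when $k$ is polynomial in $N$? Second, the Johnson instance has exponentially many points, and we do not know whether polynomially many suffice. Third, the constant $2+\frac1{16}$ is not optimized. It would be interesting to find the exact stretch at which exact tables with $o(N^2)$ rows first become possible.

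## References

[1] O. Angel and Y. Spinka. Pairwise optimal coupling of multiple random variables. arXiv:1903.00632, 2019.

[2] M. Bavarian, B. Ghazi, E. Haramaty, P. Kamath, R. L. Rivest, and M. Sudan. Optimality of correlated sampling strategies. *Theory of Computing*, 16, 2020. arXiv:1612.01041.

[3] A. Berger, W. Kuszmaul, A. Polak, J. Tidor, and N. Wein. Memoryless worker-task assignment with polylogarithmic switching cost. In *ICALP*, 2022.

[4] J. Bourgain. On the distribution of the Fourier spectrum of Boolean functions. *Israel J. Math.*, 131:269–276, 2002.

[5] A. Z. Broder, M. Charikar, A. M. Frieze, and M. Mitzenmacher. Min-wise independent permutations. *J. Comput. Syst. Sci.*, 60(3):630–659, 2000.

[6] N. Buchbinder, J. Naor, and R. Schwartz. Simplex partitioning via exponential clocks and the multiway cut problem. In *STOC*, 2013. (Studies geometric rounding under the name "exponential clocks".)

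[7] E. Friedgut, G. Kalai, and A. Naor. Boolean functions whose Fourier transform is concentrated on the first two levels. *Adv. Appl. Math.*, 29(3):427–437, 2002.

[8] D. Ge, S. He, Y. Ye, and J. Zhang. Geometric rounding: a dependent randomized rounding scheme. *J. Comb. Optim.*, 22, 2011. Theorem numbers refer to the manuscript of January 5, 2009.

[9] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *J. ACM*, 49(5):616–639, 2002.

[10] W. Kuszmaul. Strongly history-independent storage allocation: new upper and lower bounds. In *FOCS*, 2023.

[11] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[12] H.-H. Su and N. Wein. Lower bounds for dynamic distributed task allocation. In *ICALP*, 2020.
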